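# The Reach of Perturbed M-Estimation: A Quadratic Limit for Objective Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Objective perturbation with a convex robust loss can be differentially private with no bound on the parameter or the responses. We determine what a large parameter costs in accuracy. Let $n$ be the sample size, $p$ the dimension, $\epsilon\le1$ the privacy-loss budget and $N=n\epsilon/p\ge1$. For two classes of objective perturbation mechanisms, we show that a single distribution dominates all output distributions with factor $(CN^2)^p$, whereas privacy alone gives $e^{pN}$. The first class allows arbitrary smooth losses, minimized without constraints under log-concave linear noise and pure privacy. The second allows any strictly convex, superlinear random perturbation of a smooth convex Mallows regression loss with unrestricted responses, and also covers $(\epsilon,\delta)$-privacy for small $\delta$. In both classes, every estimator computed from the output has worst-case error at least of order $R/N^2$ over parameters of size $R$.

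The bound is sharp. In the Gaussian one-way layout with known variance, the Perturbed M-Estimator of Slavkovic and Molinari has error at least of order $R/N$ for every tuning constant. An explicit correction with no privacy cost improves this term to $R/N^2$ and attains the minimax rate over both classes.

***Keywords—*** Differential Privacy, Objective Perturbation, Robust Regression, Lower Bounds, Maximal Leakage

## 1 Introduction

Many methods for releasing statistics under differential privacy (Dwork et al., 2006) ask the analyst to declare in advance how large the data and the parameters can be. Such information is often unavailable, and a conservative guess can make the release useless. Robust statistics offers a way around this difficulty, since a bounded score function limits the effect of a record wherever that record lies (Dwork and Lei, 2009; Chaudhuri and Hsu, 2012; Avella-Medina, 2021).

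Slavkovic and Molinari (2021) bring this idea to the Objective Perturbation Mechanism (OPM) of Chaudhuri et al. (2011) and Kifer et al. (2012). Their Perturbed M-Estimator uses a smooth robust loss with a tuning constant $k$. The advantage they emphasize is that neither the parameter space nor the responses need to be bounded. As further improvements they propose better rules for $k$, other norms for the noise, and Mallows weights.

Although the privacy guarantee no longer involves the size $R$ of the parameter, the accuracy does, because the OPM includes a ridge penalty. The effect is visible in existing utility bounds (Kifer et al., 2012; Redberg et al., 2023), including those for the random quadratic perturbations of Cortild and Cartis (2026). Dwork et al. (2024) compute the exact high-dimensional error for particular losses. These analyses do not say whether another loss, penalty or noise distribution could remove the effect.

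General lower bounds cannot settle the question either. Under pure privacy, packing arguments force the sample size to grow like $\log R$ (Hardt and Talwar, 2010; Chaudhuri and Hsu, 2012), and other mechanisms achieve logarithmic dependence (Smith, 2011; Karwa and Vadhan, 2018; Haghifam et al., 2024). Under approximate privacy, a Gaussian mean can be located with no dependence on $R$ at all (Karwa and Vadhan, 2018).

In this paper we prove a lower bound that is specific to objective perturbation. For the two classes of mechanisms defined in Section 3, the error is at least of order
$$R\left(\frac{p}{n\epsilon}\right)^2 .$$
The sample size must therefore grow like $\sqrt R$, which is exponentially larger than the packing bound. We do not assume any of the usual rules for calibrating the ridge or the noise. We use only the fact that the minimizer is private, and we allow arbitrary post-processing. We then show that the exponent two is attained, although the Perturbed M-Estimator itself has exponent at most one. We are not aware of an earlier lower bound, polynomial in $R$, that holds across losses and perturbations.

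Section 2 introduces the notion of domination on which the argument rests. Section 3 states the lower bounds, and Section 4 gives matching estimators for linear models. Section 5 concludes. The main proofs are in Appendix A.

## 2 A Domination View of Objective Perturbation

A database is a list $D=(d_1,\dots,d_n)\in\mathcal D^n$, and $P_D$ denotes the law of a mechanism's output on $D$. The mechanism is $(\epsilon,\delta)$-differentially private (DP) if $P_D(A)\le e^\epsilon P_{D'}(A)+\delta$ for all Borel sets $A$ and all $D,D'$ that differ by replacing one row. When $\delta=0$ we write $\epsilon$-DP. If $D$ and $D'$ differ in at most $j$ rows, iteration gives
$$P_D(A)\le e^{j\epsilon}\big(P_{D'}(A)+j\delta\big).\tag{1}$$
Throughout, $0<\epsilon\le1$, $N=n\epsilon/p$ and $C_0=e^{10}$. The letters $c$ and $C$ denote positive universal constants.

For regression rows $d_i=(x_i,y_i)$, the Perturbed M-Estimator is
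$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \sum_{i=1}^n\rho_k(y_i-x_i^T\theta)+\frac\Delta2\|\theta\|_2^2-b^T\theta,\tag{2}$$
where $b$ is random and $\rho_k(z)=\frac{k^2}{2}\log\cosh(2z/k)$ is the RobHyt function. Its derivative $\psi_k(z)=k\tanh(2z/k)$ satisfies $|\psi_k|\le k$ and $0<\psi_k'\le2$. For covariates with $\|x_i\|_2\le1$, the prescribed ridge is $\Delta=4/\epsilon$.

**Definition 1.** A mechanism is *$(\Gamma,\eta)$-dominated* if there is a probability measure $Q$ such that
$$P_D(A)\le\Gamma\,Q(A)+\eta\qquad\text{for all databases }D\text{ and Borel sets }A.$$

For $\eta=0$, the logarithm of the best $\Gamma$ is the maximal leakage of Issa et al. (2020). By (1), every $\epsilon$-DP mechanism is $(e^{pN},0)$-dominated.

### 2.1 Links with Estimation Error

Domination limits the number of parameter values that a mechanism can tell apart. The following lemma is the usual packing argument, written in terms of volumes.

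**Lemma 1.** *Let $\theta$ be uniform on a Euclidean set $\Omega$ of finite positive volume, and let $D$ have any conditional law given $\theta$. Let $\tilde\theta$ be a possibly randomized function of the output of a $(\Gamma,\eta)$-dominated mechanism. Then, for every Borel set $B$,*
$$\mathbb P(\tilde\theta-\theta\in B)\le\Gamma\,\frac{\operatorname{vol}(B)}{\operatorname{vol}(\Omega)}+\eta .$$

*Proof.* Integrating over level sets extends the domination inequality to functions with values in $[0,1]$. Hence, given $\theta$, the probability is at most $\Gamma\tilde Q(\theta+B)+\eta$, where $\tilde Q$ is the law of $\tilde\theta$ when the output is drawn from $Q$. By Fubini's theorem, $\int\tilde Q(\theta+B)\,d\theta=\operatorname{vol}(B)$. ∎

## 3 Limits of Perturbed M-Estimation

One can try to improve (2) by changing the loss or by changing the perturbation. We treat these in turn, writing $F_D=\sum_{i=1}^n\ell(\cdot\,;d_i)$.

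### 3.1 Arbitrary Smooth Losses

Consider the mechanism that releases a global minimizer of $F_D(\theta)-b^T\theta$ over $\Theta$, under the following assumptions.

- **(A1)** The set $\Theta\subset\mathbb R^p$ is open, and each $\ell(\cdot\,;d)$ is twice continuously differentiable on $\Theta$.
- **(A2)** The vector $b$ is independent of the data and has a log-concave density.
- **(A3)** For each $D$, the minimum is attained almost surely.

Any twice continuously differentiable deterministic penalty can be absorbed into $\ell$. The loss may depend on $n$, $\epsilon$ and $R$, and it need not be convex or have bounded derivatives. Smooth redescending losses, Mallows weights and Fisher-consistency corrections are therefore all allowed. Assumption (A2) includes all $K$-norm noise distributions (Hardt and Talwar, 2010; Awan and Slavković, 2021).

**Proposition 1.** *Assume (A1) to (A3) and $N\ge1$. If the mechanism is $\epsilon$-DP, then it is $\big((C_0N^2)^p,0\big)$-dominated.*

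The proof is in Appendix A.1. The output density is the product of a noise density and a Hessian determinant, and each contributes a factor $(CN)^p$.

**Remark 1.** Consider instead an $\epsilon$-DP mechanism that releases $T(D)+b$, with $T(D)\in\mathbb R^p$, $b$ as in (A2) and $N\ge1$. There is now no determinant, and the mechanism is $((4eN)^p,0)$-dominated (Appendix A.5). Section 4 thus also shows that objective perturbation can be quadratically better than adding log-concave noise to a statistic of the same dimension.

### 3.2 Arbitrary Convex Perturbations

We now keep the robust regression loss and replace the ridge and the linear noise by a general random function $W$. The mechanism releases the minimizer of $F_D+W$ over $\mathbb R^p$, under the following assumptions.

- **(B1)** The rows range over $\mathcal D=\mathcal X\times\mathbb R$. The set $\mathcal X\subset\mathbb R^p$ is convex, contains the origin, and spans a subspace of dimension $q\ge1$.
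- **(B2)** The loss is $\ell(\theta;x,y)=w(x)\rho(y-x^T\theta)$. The function $\rho$ is convex, non-constant and twice continuously differentiable, with bounded first derivative. The weight $w$ is positive and continuous, and $w(x)x$ is bounded on $\mathcal X$.
- **(B3)** The random function $W:\mathbb R^p\to(-\infty,\infty]$ is independent of the data. Almost surely it is proper, lower semicontinuous and strictly convex on its domain, and $W(\theta)/\|\theta\|_2\to\infty$ as $\|\theta\|_2\to\infty$.

Nothing else is assumed about the law of $W$. It may include convex constraints, non-smooth convex penalties, Gaussian or heavy-tailed linear noise, and the random quadratic forms of Cortild and Cartis (2026).

**Proposition 2.** *Assume (B1) to (B3) and $n\epsilon\ge q$. If the mechanism is $(\epsilon,\delta)$-DP, then it is $(\Gamma,\,9q\Gamma\delta/\epsilon)$-dominated, where*
$$\Gamma=\big(C_0\,(n\epsilon/q)^2\big)^q .$$

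The proof, in Appendix A.2, uses the very feature that motivates the robust loss. Since responses are unrestricted, extreme outliers can add linear terms to the objective, and the mechanism must remain private in their presence.

**Corollary 1.** *Let $N\ge1$. Consider a mechanism satisfying the hypotheses of Proposition 1, or those of Proposition 2 with $q=p$ and $\delta\le\epsilon/(36p\,(C_0N^2)^p)$. Take any statistical model indexed by $\theta\in\mathbb R^p$, any norm, any $R>0$ and any estimator $\tilde\theta$ computed from the output. Then there is a $\theta$ with $\|\theta\|\le R$ such that*
$$\mathbb P_\theta\left(\|\tilde\theta-\theta\|>\frac{R}{4C_0N^2}\right)\ge\frac12 .$$

This is Lemma 1 applied to two balls, for which the right-hand side is at most $4^{-p}+1/4$. The conclusion holds even for noiseless data.

**Remark 2.** Choosing the tuning constant from the data has a limited effect. Suppose that one of $M$ mechanisms, each $(\Gamma,0)$-dominated, is selected by any rule and then run with fresh noise. The pair consisting of the selected index and the output is $(M\Gamma,0)$-dominated, with a uniform index under $Q$. The lower bound therefore decreases by a factor of at most $M^{1/p}$.

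**Remark 3.** Convexity of $W$ cannot be dropped from Proposition 2. For $p=1$ and large $n\epsilon$, there is a non-convex $W$ for which the perturbed RobHyt minimizer is $\epsilon$-DP and, on noiseless location data, has error at most $CRe^{-c\sqrt{n\epsilon}}$ with probability $0.9$. Appendix A.5 obtains this from the wavelet mechanism of Xiao et al. (2011).

## 4 Applications to Linear Models

### 4.1 The One-Way Layout

Let $n=pn_0$. For each $j\le p$, suppose that $n_0$ rows have the $j$th coordinate vector as covariate, with responses
$$y_{ij}=\theta_j+\sigma Z_{ij}.$$
The $Z_{ij}$ are independent standard Gaussian variables and $\sigma>0$ is known. Privacy is required over all rows in $\{x:\|x\|_1\le1\}\times\mathbb R$. We measure accuracy by
$$\mathcal R(\tilde\theta)=\sup_{\theta\in[-R,R]^p}\Big(\tfrac1p\,\mathbb E_\theta\|\tilde\theta-\theta\|_2^2\Big)^{1/2}.$$

With $\Delta=4/\epsilon$, the first-order condition for (2) reads
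$$\frac1{n_0}\sum_{i=1}^{n_0}\psi_k(y_{ij}-\hat\theta_j)=\frac{4\hat\theta_j}{N}-\frac{b_j}{n_0}.\tag{3}$$
The output therefore carries two pieces of information. It is a preliminary estimate, and after rescaling it is also a noisy measurement of the average score at that estimate. Algorithm 1 uses the second to correct the first.

Removing ridge bias is a familiar idea, and Chen et al. (2026) give a linear correction for a regularized exponential mechanism. Here the correction is nonlinear and is paired with a tuning constant of order $\sigma+R/N$. The noise is the $\ell_1$ version from Awan and Slavković (2021).

> **Algorithm 1: Corrected Perturbed M-Estimation**
>
> INPUT: $D$, $\epsilon$, $\sigma$, $R$.
>
> 1. Set $c_0=\operatorname{sech}^2(4)$, $k=\sigma+8R/(c_0N)$ and $\Delta=4/\epsilon$.
> 2. Draw $b$ with independent Laplace coordinates of scale $4k/\epsilon$, and compute $\hat\theta$ from (2).
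> 3. Let $\mu(v)=\mathbb E\,\psi_k(v+\sigma Z)$ with $Z$ standard Gaussian. Let $\chi=\mu^{-1}$ on $[-\mu(k),\mu(k)]$, extended continuously by the constants $\pm k$.
>
> OUTPUT: $\tilde\theta_j=\hat\theta_j+\chi(4\hat\theta_j/N)$ for $j=1,\dots,p$.

The inputs $\sigma$ and $R$ matter only for accuracy. Privacy holds whether or not they are correct.

**Proposition 3.** *In this model, let $N\ge1$.*

*(i) The uncorrected estimator (2), with $\Delta\ge4/\epsilon$, satisfies $\mathcal R(\hat\theta)\ge2R/(N+2)$ for every $k$ and every data-independent law of $b$.*

*(ii) Algorithm 1 is $\epsilon$-DP and satisfies*
$$\mathcal R(\tilde\theta)\le C\left(\sigma\sqrt{\frac pn}+\frac\sigma N+\frac R{N^2}\right).$$

*(iii) Let $\tilde\theta$ be computed from the output of an $\epsilon$-DP mechanism satisfying (A1) to (A3), or of an $(\epsilon,\delta)$-DP mechanism satisfying (B1) to (B3) with $\delta\le\epsilon/(36C_0N^2)$. Then*
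$$\mathcal R(\tilde\theta)\ge c\,\min\left\{R,\ \sigma\sqrt{\frac pn}+\frac\sigma N+\frac R{N^2}\right\}.$$

The proof is in Appendix A.3. The mechanism in step 2 belongs to both classes, and the estimator $0$ has risk $R$. Part (iii) therefore gives the minimax rate over either class, up to universal constants. Its condition on $\delta$ holds in every dimension once $\delta\le c/n^2$. Taking $\sigma$ small in (ii) and applying Lemma 1 also shows that Propositions 1 and 2 (with $q=p$) are sharp up to the value of $C_0$.

When $R/\sigma$ is large, reaching risk $\sigma$ within these classes takes a sample size of order
$$\frac p\epsilon\sqrt{\frac R\sigma}.$$
The uncorrected estimator needs at least order $pR/(\epsilon\sigma)$.

### 4.2 Linear Regression with a Known Design

The lower bound of Corollary 1 holds for every design. Its exponent is also attained beyond the one-way layout, when the design is planned in advance and can be used in the correction.

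**Proposition 4.** *Let $y_i=x_i^T\theta+\sigma Z_i$, with independent standard Gaussian $Z_i$, known $\sigma>0$ and $\|\theta\|_2\le R$. Suppose that the design is fixed and known, with $\|x_i\|_1\le1$ and $n^{-1}\sum_ix_ix_i^T\succeq\kappa I$ for some $\kappa>0$. There is a constant $C'$, depending only on $p$ and $\kappa$, with the following property. If $n\epsilon\ge C'$, then for a suitable $k$ some function $\tilde\theta$ of the $\epsilon$-DP output of step 2 of Algorithm 1 satisfies*
$$\|\tilde\theta-\theta\|_2\le C'\left(\frac\sigma{\sqrt n}+\frac\sigma{n\epsilon}+\frac R{(n\epsilon)^2}\right)$$
*with probability at least $0.9$.*

The proof is in Appendix A.4.

## 5 Conclusions and Outlook

A bounded score removes the size of the parameter from the privacy analysis of the OPM, but a polynomial dependence remains in its error. For the Perturbed M-Estimator in the models of Section 4, this dependence can be improved from $R/N$ to $R/N^2$. Within the two classes studied here, no choice of tuning constant, weights, loss, noise or post-processing improves it further.

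This bears on the finite-sample comparison between the OPM and the $K$-norm gradient mechanism, which Reimherr and Awan (2019) leave open. Their mechanism omits the Hessian determinant from the output density. For the median it coincides with the private quantile of Smith (2011), whose sample size is logarithmic in the range. On a wide parameter range, the two mechanisms are therefore exponentially separated.

Our lower bounds concern the release of one exact minimizer with as many coordinates as the parameter. They do not cover procedures that first localize the parameter by another mechanism. We have also not determined whether Proposition 1 extends to approximate privacy, or what is possible when a general convex loss is combined with a general convex perturbation.

## A Proofs

We use three classical facts from geometry and convex analysis.

- **Area formula** (Evans and Gariepy, 1992). If $T:\mathbb R^p\to\mathbb R^p$ is locally Lipschitz and $h\ge0$ is measurable, then $\int h\,|\det T'|=\int\sum_{t\in T^{-1}(b)}h(t)\,db$.
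- **Difference bodies** (Rogers and Shephard, 1957). Every compact convex $K\subset\mathbb R^p$ satisfies $\operatorname{vol}(K-K)\le4^p\operatorname{vol}(K)$.
- **Proximal maps** (Moreau, 1965). For a proper lower semicontinuous convex function $G$, the map $u\mapsto\operatorname{argmin}_t\{G(t)+\frac12\|t-u\|_2^2\}$ is 1-Lipschitz and is the gradient of a convex function. Its derivative therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

### A.1 Proof of Proposition 1

If $n=1$, the claim follows from (1), so assume $n\ge2$. Let $f$ be the upper semicontinuous log-concave version of the density of $b$.

**Step 1: the output density.** Let $G_D$ be the set of $t\in\Theta$ that minimize $\theta\mapsto F_D(\theta)-\nabla F_D(t)^T\theta$. This set is relatively closed, and $\nabla^2F_D\succeq0$ on it. The minimizers for a given $b$ are exactly the $t\in G_D$ with $\nabla F_D(t)=b$.

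Each such minimizer is a subgradient at $b$ of the convex conjugate of $F_D$. A convex function is differentiable at almost every point of its domain, so for Lebesgue-almost every $b$ there is at most one minimizer. By (A3) and the area formula, $P_D$ has density
$$f_D(t)=f(\nabla F_D(t))\,\det\nabla^2F_D(t)\,\mathbf 1\{t\in G_D\}.\tag{4}$$

Fix a row $d_0$ once and for all. Let $D_0$ consist of $n$ copies of it, and write $F_0=F_{D_0}$. We will bound every $f_D$ by a function that depends only on $D_0$.

Fix $D$, and consider the finitely many databases whose rows belong to $\{d_0,d_1,\dots,d_n\}$. For almost every $t$, the densities of any two neighbours among them are within a factor $e^\epsilon$. Fix such a $t$ with $f_D(t)>0$. All these densities are then positive at $t$, and in particular $t\in G_{D_0}$. Considering constant databases shows that $H_d=\nabla^2\ell(t;d)$ is positive definite for each of these rows $d$. All derivatives in Steps 2 and 3 are evaluated at $t$.

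**Step 2: the determinant.** Fix one of these rows $d$. For $0\le j\le n$, let
$$\alpha_j=\log f\big(j\nabla\ell(t;d)+(n-j)\nabla\ell(t;d_0)\big),\qquad\beta_j=\log\det\big(jH_d+(n-j)H_{d_0}\big).$$
By privacy, the increments of $\alpha_j+\beta_j$ lie in $[-\epsilon,\epsilon]$. By log-concavity, $\alpha_1-\alpha_0\ge\alpha_n-\alpha_{n-1}$. Hence
$$\beta_1-\beta_0\le2\epsilon+\beta_n-\beta_{n-1}\le2\epsilon+p\log\frac n{n-1},$$
where the last step uses $H_{d_0}\succeq0$.

Put $B_d=H_{d_0}^{-1/2}H_dH_{d_0}^{-1/2}$. The left side equals $\log\det(I+B_d/(n-1))-p\log\frac n{n-1}$. Since $p\le n\epsilon$, we obtain
$$1+\frac{\operatorname{tr}B_d}{n-1}\le\det\Big(I+\frac{B_d}{n-1}\Big)\le\exp\Big(2\epsilon+\frac{2p}{n-1}\Big)\le e^{6\epsilon}\le1+e^6\epsilon .$$
Thus $\operatorname{tr}B_d\le e^6n\epsilon$. For every database $D'$ under consideration, the inequality of arithmetic and geometric means now gives
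$$\frac{\det\nabla^2F_{D'}}{\det\nabla^2F_0}=\det\Big(\frac1n\sum_{i=1}^nB_{d_i'}\Big)\le(e^6N)^p.\tag{5}$$

**Step 3: the noise density.** For $s>0$, let $K_s=\{f\ge s\}$, a compact convex set. For $0<\tau\le1$, define
$$g_\tau(v)=\int_0^\infty\mathbf 1\{v\in K_s-(1-\tau)K_s\}\,ds .$$
The set $(1-\tau)K_s$ lies in a translate of $K_s$, so
$$\int g_\tau\le\int_0^\infty\operatorname{vol}(K_s-K_s)\,ds\le4^p\int_0^\infty\operatorname{vol}(K_s)\,ds=4^p.\tag{6}$$
Directly from the definition, for all $x$ and $v$,
$$g_\tau(v)\ge\min\{f(x),\,f((1-\tau)x+v)\}.\tag{7}$$

Take $m=\lceil p/\epsilon\rceil\le n$ and $\tau=m/n$, so that $m\epsilon\le2p$ and $\tau\ge1/N$. For a set $S$ of $m$ indices, let $D^S$ be $D$ with the rows in $S$ replaced by $d_0$. Privacy gives $f_{D^S}(t)\ge e^{-2p}f_D(t)$. By (4) and (5), both $f(\nabla F_D)$ and every $f(\nabla F_{D^S})$ are at least
$$s_0=\frac{f_D(t)}{(e^8N)^p\det\nabla^2F_0}.$$
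The average of $\nabla F_{D^S}$ over all $S$ is $(1-\tau)\nabla F_D+\tau\nabla F_0$, and it lies in $K_{s_0}$ by convexity. Then (7) gives $s_0\le g_\tau(\tau\nabla F_0)$.

**Step 4: integration.** We have shown that, for each $D$ and almost every $t$,
$$f_D(t)\le(e^8N)^p\,g_\tau(\tau\nabla F_0(t))\,\det\nabla^2F_0(t)\,\mathbf 1\{t\in G_{D_0}\}.$$
The right side does not depend on $D$. By the area formula, the uniqueness in Step 1 and (6), its integral is at most
$$(e^8N)^p\,\tau^{-p}\,4^p\le(C_0N^2)^p .$$
Normalizing it gives the density of $Q$. ∎

### A.2 Proof of Proposition 2

Let $m=\lceil2q/\epsilon\rceil$, so that $2q\le m\le3q/\epsilon$. If $n<3m$, the claim follows from (1), with $Q$ the output law of any fixed database. Assume $n\ge3m$ and put $\nu=n-2m\ge m$.

Let $L$ be the span of $\mathcal X$. Volumes and determinants below are taken in $L$. For a list $S$ of rows, let $F_S$ be the sum of their losses. For $s\in L$, let $\theta_{S,s}$ be the unique minimizer of $W(\theta)+F_S(\theta)-s^T\theta$, and let $P_{S,s}$ be its law.

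**Step 1: outliers produce linear terms.** Define
$$V=\{\rho'(\pm\infty)\,w(x)\,x:\ x\in\mathcal X\},\qquad K=\operatorname{conv}V .$$
The set $K$ is bounded, contains $0$ and spans $L$, so it has finite positive volume. Also $-\nabla\ell(\theta;d)\in K$ for all $\theta$ and $d$.

If $v\in V$, then the whole segment $[0,v]$ lies in $V$, by continuity of $\lambda\mapsto\lambda w(\lambda x)$ on $[0,1]$. For a positive integer $j$, Carathéodory's theorem writes any $s\in jK$ as $\sum_{i=0}^qa_iv_i$, with $v_i\in V$, $a_i\ge0$ and $\sum a_i=j$. Split each nonzero term into $\lceil a_i\rceil$ equal parts. This writes $s$ as a sum of at most $j+q$ elements of $V$, and we may pad the sum with zeros.

As $y\to\pm\infty$, the function $\ell(\theta;x,y)-\ell(0;x,y)$ converges locally uniformly to $-\rho'(\pm\infty)w(x)x^T\theta$. Suppose that $s$ is a sum of $n-|S|$ elements of $V$. Complete $S$ to a database by adding the corresponding rows, and send their responses to $\pm\infty$.

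For each realization of $W$, the minimizers stay bounded, because the losses are uniformly Lipschitz and $W$ is superlinear. By lower semicontinuity and uniqueness, they converge to $\theta_{S,s}$. So $P_{S,s}$ is a weak limit of output laws. Inequality (1) passes to weak limits: first for continuous functions with values in $[0,1]$, then for closed sets, and then for Borel sets by regularity.

Fix $D$ and a Borel set $A$, and let $E$ be the list of the first $\nu$ rows of $D$. Since $m+q\le2m$, replacing the other $2m$ rows by outliers gives
$$P_D(A)\le e^{2m\epsilon}\big(P_{E,s}(A)+2m\delta\big)\qquad(s\in mK).\tag{8}$$
Next let $S$ be any sublist of $E$ with $m$ rows. Since $\nu+q\le n-m$, every $s\in\nu K$ can be produced by $n-m$ outliers. Replacing the rows of $S$ by rows with $x=0$ gives
$$P_{S,s}(A)\le e^{m\epsilon}\big(P_{\emptyset,s}(A)+m\delta\big)\qquad(s\in\nu K).\tag{9}$$

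**Step 2: a deterministic volume inequality.** Let $S$ be a uniformly random sublist of $E$ with $m$ rows. We claim that, for every realization of $W$,
$$\operatorname{vol}\{s\in mK:\theta_{E,s}\in A\}\le\Big(\frac{2n}m\Big)^q\,\mathbb E_S\operatorname{vol}\{s\in\nu K:\theta_{S,s}\in A\}.\tag{10}$$

Since $W$ need not be smooth, we parametrize its subgradients as in Minty (1962). Write $\theta^L$ for the orthogonal projection of $\theta$ on $L$. For $u\in L$, let
$$\Pi(u)=\operatorname*{argmin}_\theta\Big\{W(\theta)+\tfrac12\|\theta^L-u\|_2^2\Big\},\qquad\pi(u)=\Pi(u)^L .$$
The map $\Pi$ is continuous, by the compactness argument of Step 1. The map $\pi$ is the proximal map of the function $t\mapsto\inf\{W(\theta):\theta^L=t\}$ on $L$, which is proper, convex and lower semicontinuous by (B3). Thus $M=\pi'(u)$ exists almost everywhere, and $0\preceq M\preceq I$.

For any sublist $S$ of $E$, including $E$ itself, define the locally Lipschitz map
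$$T_S(u)=u-\pi(u)+\nabla F_S(\pi(u)).$$
The function $F_S$ depends only on $\theta^L$, and its gradient lies in $L$. The optimality conditions are
$$\theta=\Pi(u)\iff u-\theta^L\in\partial W(\theta),\qquad\theta=\theta_{S,s}\iff s-\nabla F_S(\theta)\in\partial W(\theta).$$
They show that $\theta_{S,T_S(u)}=\Pi(u)$. They also show that $T_S$ is a bijection of $L$, with inverse $s\mapsto\theta_{S,s}^L+s-\nabla F_S(\theta_{S,s})$.

Using $\det(I+XY)=\det(I+YX)$, the Jacobian of $T_S$ is almost everywhere
$$J_S(u)=\det\Big(I-M+\sum_{i\in S}M^{1/2}\,\nabla^2\ell(\pi(u);d_i)\,M^{1/2}\Big).$$
The matrix $I-M$ and all the summands are positive semidefinite. Write them as sums of rank-one matrices and apply the Cauchy–Binet formula, as is done in volume sampling (Dereziński and Warmuth, 2018). This expresses $J_E(u)$ as a sum of nonnegative terms, each involving at most $q$ rows. The terms whose rows all lie in $S$ add up to $J_S(u)$.

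Since $m\ge2q$, any given set of at most $q$ rows lies in the random $S$ with probability at least $(m/2n)^q$. Therefore
$$J_E(u)\le(2n/m)^q\,\mathbb E_SJ_S(u).$$

Integrate this over $U=\{u:\Pi(u)\in A,\ T_E(u)\in mK\}$. The area formula gives
$$\operatorname{vol}T_E(U)\le(2n/m)^q\,\mathbb E_S\operatorname{vol}T_S(U).$$
The set $T_E(U)$ is the one on the left of (10). For $u\in U$ we have $\theta_{S,T_S(u)}\in A$ and
$$T_S(u)=T_E(u)-\sum_{i\in E\setminus S}\nabla\ell(\pi(u);d_i)\in mK+(\nu-m)K=\nu K .$$
So $T_S(U)$ is contained in the set on the right of (10), which proves the claim.

**Step 3: conclusion.** Let $Q$ be the average of $P_{\emptyset,s}$ over $s$ uniform in $\nu K$. It does not depend on $D$. Average (8) over $s\in mK$, apply the expectation of (10) over $W$, and then use (9). Since $\operatorname{vol}(\nu K)/\operatorname{vol}(mK)=(\nu/m)^q$, we obtain
$$P_D(A)\le e^{3m\epsilon}\Big(\frac{2n\nu}{m^2}\Big)^q\big(Q(A)+3m\delta\big).$$
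Finally, $3m\epsilon\le9q$ and $2n\nu/m^2\le(n\epsilon/q)^2$. ∎

### A.3 Proof of Proposition 3

**Part (i).** Fix $b$ and the errors. The coordinates of (2) decouple, and implicit differentiation gives
$$0\le\frac{\partial\hat\theta_j}{\partial\theta_j}=\frac{\sum_i\psi_k'(y_{ij}-\hat\theta_j)}{\sum_i\psi_k'(y_{ij}-\hat\theta_j)+\Delta}\le\frac{2n_0}{2n_0+4/\epsilon}=\frac N{N+2}.$$
Hence the estimation errors at $\theta=(R,\dots,R)$ and at $\theta=(-R,\dots,-R)$ differ by at least $4R/(N+2)$ in every coordinate. The triangle inequality in $L^2$ gives the claim.

**Part (ii), privacy.** The objective is strongly convex, so (4) holds with $G_D=\mathbb R^p$, the ridge being included in $F_D$. Replacing a row changes the gradient by at most $2k$ in $\ell_1$ norm. This changes the noise density by a factor of at most $e^{\epsilon/2}$.

The two Hessians have the form $H+axx^T$, with a common $H\succeq(4/\epsilon)I$, $0\le a\le2$ and $\|x\|_2\le1$. Both determinants therefore lie between $\det H$ and $(1+\epsilon/2)\det H$. Thus $\hat\theta$ is $\epsilon$-DP for every $k$, and so is $\tilde\theta$.

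**Part (ii), accuracy.** Dividing all quantities by $k$, we may assume $k=1$, $\sigma\le1$ and $4R/N\le c_0/2$. The function $\mu$ is odd and increasing. For $|v|\le1$,
$$\mu'(v)\ge2\,\mathbb P(|Z|\le1)\operatorname{sech}^2(4)\ge c_0 .$$
Hence $\mu(1)\ge c_0$ and $\chi$ is $(1/c_0)$-Lipschitz.

Fix $j$ and put $v=\theta_j-\hat\theta_j$. Let $\Phi$ be the standard Gaussian distribution function, and let $\hat\Phi$ be the empirical distribution function of the $Z_{ij}$ in group $j$. The map $z\mapsto\psi_1(v+\sigma z)$ is $2\sigma$-Lipschitz for every $v$. So (3) and integration by parts give
$$\Big|\mu(v)-\frac{4\hat\theta_j}N\Big|\le\zeta:=2\sigma\int|\hat\Phi-\Phi|+\frac{|b_j|}{n_0}.\tag{11}$$
The Marcinkiewicz–Zygmund inequality gives
$$\|\hat\Phi(z)-\Phi(z)\|_{L^6}\le Cn_0^{-1/2}\big(\Phi(z)(1-\Phi(z))\big)^{1/6},$$
which is integrable in $z$. Also $b_j/n_0$ is Laplace with scale $4/N$. By Minkowski's inequality,
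$$\|\zeta\|_{L^6}\le Ca,\qquad a=\frac{\sigma}{\sqrt{n_0}}+\frac1N .$$

If $|v|\le1$, then $v=\chi(\mu(v))$, and (11) gives $|\tilde\theta_j-\theta_j|\le\zeta/c_0$.

If $|v|>1$, substituting $\hat\theta_j=\theta_j-v$ in (11) gives
$$c_0+\frac{4|v|}N\le\Big|\mu(v)+\frac{4v}N\Big|\le\frac{c_0}2+\zeta .$$
Thus $\zeta\ge c_0/2$ and $|v|\le N\zeta/4$. Consequently
$$|\tilde\theta_j-\theta_j|\le|v|+1\le N\zeta/2\le2N\zeta^3/c_0^2 .$$

Combining the two cases, $\|\tilde\theta_j-\theta_j\|_{L^2}\le C(a+Na^3)$. Since $1\le N\le n_0$ and $\sigma\le1$, we have $Na^2\le4$, so this is at most $Ca$. In the original units the bound is $C(\sigma/\sqrt{n_0}+k/N)$. Substituting the value of $k$ proves (ii).

**Part (iii), the term $R/N^2$.** Let $\theta$ be uniform on $[-R,R]^p$. Under (A1) to (A3), apply Proposition 1 and Lemma 1 with $B$ the Euclidean ball of radius $r\sqrt p$. Its volume is at most $(5r)^p$. For $r=R/(5C_0N^2)$, we get
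$$\mathbb P\big(\|\tilde\theta-\theta\|_2\le r\sqrt p\big)\le2^{-p}.$$

Under (B1) to (B3), fix $j$ and condition on the rows outside group $j$. These are independent of $\theta_j$. Absorb their losses into $W$, which preserves (B3). Restrict the covariates of the other $n_0$ rows to the part of $\mathcal X$ on the $j$th coordinate axis.

Proposition 2 applies to the resulting mechanism with $q=1$ and $n_0\epsilon=N$. It shows that this mechanism is $(C_0N^2,1/4)$-dominated. Lemma 1 on the interval $[-R,R]$ then gives
$$\mathbb P\Big(|\tilde\theta_j-\theta_j|\le\frac R{4C_0N^2}\Big)\le\frac12\qquad\text{for every }j .$$
In both cases $\mathcal R(\tilde\theta)\ge cR/N^2$.

**Part (iii), the other terms.** These follow from a standard argument that applies to any private estimator. Let $\theta$ be uniform on $\{-h,h\}^p$ with $h\le R$, and compare two values that differ in one coordinate.

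The total variation distance between the two laws of the data is at most $h\sqrt{n_0}/\sigma$. The two databases can also be coupled so that they differ in at most $n_0h/\sigma$ rows on average. Each replacement changes the output law by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. The two output laws are therefore within distance
$$\min\{\sqrt{n_0},\,3N\}\,h/\sigma .$$
This is at most $1/2$ for
$$h=\min\Big\{R,\ \max\Big(\frac{\sigma}{2\sqrt{n_0}},\frac{\sigma}{6N}\Big)\Big\}.$$
Each sign is then estimated incorrectly with probability at least $1/4$, so $\mathcal R(\tilde\theta)\ge h/2$. Together with the previous bound, this proves (iii). ∎

### A.4 Proof of Proposition 4

Take $k=\sigma+8R/(c_0\kappa n\epsilon)$ and rescale so that $k=1$. Privacy was proved in A.3. Let $\mathbb B$ be the Euclidean unit ball, and define
$$\Psi_n(v)=\frac1n\sum_{i=1}^n\rho_1(x_i^Tv+\sigma Z_i),\qquad\Psi=\mathbb E\Psi_n .$$
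Then $\nabla\Psi(0)=0$, and the bound on $\mu'$ in A.3 makes $\Psi$ strongly convex on $\mathbb B$ with constant $c_0\kappa$. Hence
$$\chi(a)=\operatorname*{argmin}_{v\in\mathbb B}\{\Psi(v)-a^Tv\}$$
is $1/(c_0\kappa)$-Lipschitz, and $\chi(\nabla\Psi(v))=v$ on $\mathbb B$. Set $\tilde\theta=\hat\theta+\chi(4\hat\theta/(n\epsilon))$, and let
$$\zeta=\sup_{v\in\mathbb B}\|\nabla\Psi_n(v)-\nabla\Psi(v)\|_2+\|b\|_2/n .$$

The difference of gradients is the centered version of $n^{-1}\sum_ix_i\phi_i(x_i^Tv)$, where $\phi_i(a)=\psi_1(a+\sigma Z_i)-\psi_1(a)$. Here $|\phi_i(0)|\le2\sigma|Z_i|$, and $\phi_i$ is $4\sigma|Z_i|$-Lipschitz. Apply symmetrization to each coordinate, followed by the Rademacher contraction inequality conditionally on the $Z_i$. The expected supremum of each coordinate is then at most
$$\frac{C\sigma}n\,\mathbb E\Big(\sum_iZ_i^2\Big)^{1/2}\le\frac{C\sigma}{\sqrt n}.$$
By Markov's inequality, with probability at least $0.9$ we have $\zeta\le C_p(\sigma/\sqrt n+1/(n\epsilon))$, where $C_p$ depends only on $p$. For $n\epsilon\ge C'$, this is less than $c_0\kappa/2$.

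The vector $\hat v=\theta-\hat\theta$ is the zero of the monotone map
$$G(v)=\nabla\Psi_n(v)-\frac{4(\theta-v)}{n\epsilon}+\frac bn .$$
On the event above, every unit vector $v$ satisfies
$$v^TG(v)\ge c_0\kappa-\zeta-\frac{4R}{n\epsilon}>0 .$$
By monotonicity along rays, $\hat v\in\mathbb B$. It follows that $\|\nabla\Psi(\hat v)-4\hat\theta/(n\epsilon)\|_2\le\zeta$, and so $\|\tilde\theta-\theta\|_2\le\zeta/(c_0\kappa)$. Restoring the scale $k$ gives the claim. ∎

### A.5 Proofs of Remarks 1 and 3

**Remark 1.** Fix $D_0$. Put $\tau=1/N$, $x=t-T(D)$ and $u=t-T(D_0)$. By (1), $f(u)\ge e^{-n\epsilon}f(x)$ for almost every $t$. Log-concavity then gives $f((1-\tau)x+\tau u)\ge e^{-p}f(x)$. By (7), the output density $f(x)$ is at most $e^pg_\tau(\tau(t-T(D_0)))$. This function does not depend on $D$, and by (6) its integral is at most $(4eN)^p$. ∎

**Remark 3.** Let $\mathcal X=[-1,1]$. Divide $[-R,R]$ into $2^J$ cells of length $k=2R/2^J$, with $J\ge1$. The slopes of one row's RobHyt loss across these cells form a nondecreasing sequence in $[-k,k]$.

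Expand this sequence in the Haar basis, normalized to take values $\pm1$. The constant coefficient is at most $k$ in absolute value. By monotonicity, the absolute coefficients at each of the $J$ levels sum to at most $k$. Adding independent Laplace noise of scale $2k(J+1)/\epsilon$ to the coefficients of $F_D$ is therefore $\epsilon$-DP.

Let $W$ be the function on the grid that vanishes at $-R$ and whose slopes have this noise as their Haar coefficients. Set $W=+\infty$ off the grid. The minimizer of $F_D+W$ is a function of the noisy coefficients, so it is $\epsilon$-DP.

Each slope of $W$ is a signed sum of $J+1$ of the Laplace variables. By Chernoff's bound and a union bound, with probability $0.9$ all slopes are at most $CkJ^2/\epsilon$ in absolute value.

Now suppose that every row equals $(1,\theta)$ with $|\theta|\le R$. On each cell at distance at least $k$ from $\theta$, the function $F_D$ increases away from $\theta$ with slope at least $nk\tanh2$. For $J=\lfloor c\sqrt{n\epsilon}\rfloor$ with $c$ small, this exceeds every slope of $W$. The minimizer is then within $2k=4R\,2^{-J}$ of $\theta$. ∎
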